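# A Short Proof of the Phase Transition in Bandit Learning with Switching Costs and Extra Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Zhou and Ji (2023) characterized the minimax regret of adversarial bandits with switching costs when the learner may make $B_{\mathrm{ex}}$ extra observations. With $K$ actions and $T$ rounds, it is $\widetilde\Theta(K^{1/3}T^{2/3})$ until $B_{\mathrm{ex}}$ reaches order $K^{1/3}T^{2/3}$, and $\widetilde\Theta(T\sqrt{K/B_{\mathrm{ex}}})$ afterwards. We give a short, self-contained proof, with explicit constants for all $2\le K\le T$ and all budgets. The lower bound keeps the multi-scale random walk, but needs no clipping, no cap on the number of switches, and no separate treatment of the two regimes. One algorithm, analyzed by one lemma, gives the upper bound in both regimes. The same arguments prove the companion theorem for a total observation budget.

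## 1. Introduction

In online learning with switching costs, a learner repeatedly picks one of $K$ actions, pays a loss fixed in advance by an adversary, and pays one more unit for each change of action. Its regret after $T$ rounds depends strongly on what it sees. If all losses are revealed, the minimax regret is $\widetilde\Theta(\sqrt T)$ (Kalai and Vempala, 2005; Geulen et al., 2010). If only the loss of the played action is revealed, it is $\widetilde\Theta(K^{1/3}T^{2/3})$ (Arora et al., 2012; Dekel et al., 2014). Tildes hide poly-logarithmic factors.

Cheng et al. (2023) connected these two cases by giving a bandit learner a budget of extra observations. Their main theorem exhibits a *phase transition*: the budget starts to improve the rate only when it exceeds $K^{1/3}T^{2/3}$. Their lower bound builds on three lemmas imported from Dekel et al. (2014) and Shi et al. (2022). Their upper bound uses a different algorithm on each side of the transition.

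**Our Contributions.** We prove the theorem from textbook facts alone: the chain rule for relative entropy, Pinsker's inequality, and elementary properties of Gaussian and exponential variables. Table 1 lists the steps that are removed.

**(i)** We simplify the lower bound (Section 3). The main point is to run the learner on the instance with *no* best action, which the argument of Dekel et al. and Cheng et al. uses only as a reference measure. The learner's regret guarantee then bounds its switches under exactly the measure that the information bound needs. We also take the losses to be thresholded Gaussians, so nothing has to be clipped.

**(ii)** We simplify the upper bound (Section 4). A bandit learner can buy any observation for at most three units of cost. The small-budget regime is therefore a corollary of the large-budget one.

**(iii)** Nothing is lost in strength. The logarithmic factor in the lower bound improves, and the proof repairs a step concerning the dependence on $K$ (Remark 2).

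*Table 1: The two proofs compared.*

| Task | Cheng et al. (2023) | This paper |
|---|---|---|
| Control the switches | Cap them, transfer their mean between measures, minimize a quadratic, remove the cap by halting | The inequality $\mathbb E_0S\le R_T^\pi$ |
| Keep losses in $[0,1]$ | Clip, then compare two regrets by an imported lemma | Losses are binary |
| Bound the information | An imported five-case lemma | One calculation for every observation |
| Choose the gap | One choice per regime | One choice |
| Upper bound, large budget | Mirror descent and two Shrinking Dartboard lemmas | One perturbed-leader lemma |
| Upper bound, small budget | Batched EXP3 | A corollary of the previous row |

## 2. Problem Setup

Let $2\le K\le T$ and $[n]=\{1,\dots,n\}$. An oblivious adversary fixes losses $\ell_t[i]\in[0,1]$ for $t\in[T]$ and $i\in[K]$. In round $t$, a possibly randomized learner $\pi$ plays $X_t\in[K]$ and then observes some entries of $\ell_t$. It may select these entries one at a time, adaptively. Write $S=\sum_{t=2}^T\mathbb I\{X_t\ne X_{t-1}\}$ for the number of switches. The worst-case regret and the minimax regret are

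$$
R_T^\pi=\sup_{\ell}\ \mathbb E\Big[\sum_{t=1}^T\ell_t[X_t]+S-\min_{k\in[K]}\sum_{t=1}^T\ell_t[k]\Big],
\qquad R_T^*=\inf_\pi R_T^\pi .
$$

There are two feedback models.

- **Extra budget.** The loss $\ell_t[X_t]$ is always observed. At most $B_{\mathrm{ex}}\in[0,(K-1)T]$ other entries may be observed during the game.
- **Total budget.** At most $B\in[K,KT]$ entries may be observed altogether, including those of played actions.

Throughout, we put

$$
M=K^{1/3}T^{2/3},\qquad d=\lfloor\log_2T\rfloor+1,\qquad h=1+\ln K .
$$

Note that $K\le M\le T$, that $d\le T$, and that $T\sqrt{K/M}=M$.

## 3. Bandit Learning under an Extra Observation Budget

### 3.1 Minimax Regret

The following is Theorem 1 of Cheng et al. (2023) in explicit form.

**Theorem 1.** *For every extra budget $B_{\mathrm{ex}}\in[0,(K-1)T]$,*

$$
\frac{T}{80}\sqrt{\frac{K}{B_{\mathrm{ex}}+2d^{4/3}M}}
\ \le\ R_T^*\ \le\
11\,T\sqrt{\frac{Kh}{\max\{B_{\mathrm{ex}},M\}}}.
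$$

*In particular,*

$$
R_T^*=\begin{cases}
\widetilde\Theta(K^{1/3}T^{2/3}), & B_{\mathrm{ex}}=O(K^{1/3}T^{2/3}),\\[2pt]
\widetilde\Theta(T\sqrt{K/B_{\mathrm{ex}}}), & B_{\mathrm{ex}}=\Omega(K^{1/3}T^{2/3}).
\end{cases}
$$

**Remark 1.** At $B_{\mathrm{ex}}=0$ the lower bound has order $M/\log^{2/3}T$, which is the optimal order for fixed $K$ (Gan, 2026). For $B_{\mathrm{ex}}\ge d^{4/3}M$ it has order $T\sqrt{K/B_{\mathrm{ex}}}$, with no logarithmic loss.

### 3.2 Lower Bound

**Proposition 1.** *Let $n=B_{\mathrm{ex}}+2d^{4/3}M$. Every learner $\pi$ with extra budget $B_{\mathrm{ex}}$ satisfies $R_T^\pi\ge\frac1{80}T\sqrt{K/n}$.*

The complete proof is in Appendix A; here is its outline. All actions share the multi-scale random walk of Dekel et al. (2014), and each has private Gaussian noise as in Shi et al. (2022). The loss is $1$ if the sum is positive and $0$ otherwise. In instance $k\in[K]$, the sum for action $k$ is lowered by $\epsilon$. In instance $0$, nothing is lowered.

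**Step 1: Bounding the switches.** In instance $0$, the learner's expected loss equals that of any fixed action. Hence $\mathbb E_0S\le R_T^\pi$.

**Step 2: Bounding the information.** Everything the learner sees can be computed from noisy comparisons of two actions. Comparing an action with itself reveals nothing. Every other comparison is due to a switch, an extra observation, or the first move.

**Step 3: Bounding the regret.** If $R_T^\pi$ is small, Steps 1 and 2 show that the learner cannot locate a gap of order $\sqrt{K/n}$. It then pays a constant fraction of this gap per round, on average.

**Remark 2.** In Appendix B of Cheng et al. (2023), the divergence for each alternative $k$ is charged for the whole budget $B_{\mathrm{ex}}$. Averaging over $k$ leaves that term unchanged, but step (d) of their total-variation estimate divides it by $K$. Our Step 2 supplies the missing factor: a comparison involves two actions, so it is charged to at most two alternatives.

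### 3.3 Insights for Algorithm Design

In Step 2, a switch is worth at most a poly-logarithmic number of observations. This suggests designing an algorithm only for a given number of observations, and buying them with switches when the budget is too small. We therefore turn to the total-budget model.

## 4. Online Learning under a Total Observation Budget

### 4.1 Minimax Regret

The following is Theorem 2 of Cheng et al. (2023) in explicit form.

**Theorem 2.** *For every total budget $B\in[K,KT]$,*

$$
\tfrac1{80}\,T\sqrt{K/B}\ \le\ R_T^*\ \le\ 8\,T\sqrt{Kh/B}.
$$

The upper bound is Proposition 2 below with $n=B$. The lower bound is due, up to the constant, to Seldin et al. (2014). It is not needed for Theorem 1, and Appendix C derives it in a few lines.

### 4.2 Learning Algorithm and Upper Bound

The algorithm samples each action once per batch and follows a perturbed leader of the samples.

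> **Algorithm 1: Batched perturbed leader.** The parameter is a real number $n\in[K,KT]$.
>
> 1. Set $N=\lfloor n/K\rfloor$, $\tau=\lceil T/N\rceil$ and $\eta=\sqrt{h/(2N)}$. Batch $b\in[N]$ consists of rounds $(b-1)\tau+1,\dots,b\tau$. Rounds after $T$ are fictitious and have known loss $0$.
> 2. Independently draw $V_1,\dots,V_K$, exponential with rate $\eta$, and $U_1,\dots,U_N$, uniform on $[\tau]$.
> 3. Throughout batch $b$, play $A_b=\arg\min_i\big(\sum_{c<b}z_c[i]-V_i\big)$.
> 4. During batch $b$, for each $i\in[K]$, observe $z_b[i]=\ell_{u_{b,i}}[i]$ in round $u_{b,i}=(b-1)\tau+1+\big((U_b+i)\bmod\tau\big)$.

**Proposition 2.** *Algorithm 1 makes at most $n$ observations, and its worst-case regret is at most $8T\sqrt{Kh/n}$.*

The proof is in Appendix B.

### 4.3 Buying Observations under Bandit Feedback

**Proposition 3.** *For $n\in[K,T]$, some learner that uses only bandit feedback has worst-case regret at most $8T\sqrt{Kh/n}+3n$.*

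*Proof.* Here $\tau\ge KT/n\ge K$, so the rounds $u_{b,i}$ are distinct. Run Algorithm 1, but obtain $z_b[i]$ by playing $i$ in round $u_{b,i}$. The samples and the leaders $A_b$ are unchanged. The action is altered in at most $n$ rounds, and each alteration adds at most one unit of loss and two switches. ∎

*Proof of Theorem 1.* The lower bound is Proposition 1. If $B_{\mathrm{ex}}\ge M$, apply Proposition 2 with $n=B_{\mathrm{ex}}$. Otherwise apply Proposition 3 with $n=M$, and use $3M=3T\sqrt{K/M}$. ∎

**Remark 3.** Taking $n=h^{1/3}M$ in Proposition 3 gives regret at most $11h^{1/3}M$, matching batched EXP3 even in the logarithmic factor. If this $n$ exceeds $T$, playing one fixed action already achieves that bound.

## 5. Related Work

**Observation Budgets.** Theorems 1 and 2 are results of Cheng et al. (2023), the work closest to ours. Our contribution is the proof. Seldin et al. (2014) studied total budgets without switching costs, and Altschuler and Talwar (2018) studied budgets on switches.

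**Lower Bounds with Switching Costs.** Cesa-Bianchi et al. (2013) hid the best action behind a random walk. The multi-scale walk, the bounds on its depth and width, and its analysis by the chain rule are due to Dekel et al. (2014); we reprove what we use. They also noted that randomized rounding yields binary losses. Adding private noise and conditioning on the hidden losses are ideas of Shi et al. (2022).

Averaging Pinsker's inequality around a null instance goes back to Auer et al. (2002). Using a regret guarantee on one instance to constrain behavior on another is classical (Lai and Robbins, 1985). Step 1 applies that principle to switches.

**Recent Developments.** Gan (2026) determined the minimax regret under pure bandit feedback up to constants, including the exponent $2/3$ of the logarithm. Cesa-Bianchi et al. (2026) determined it for every fixed feedback graph, up to logarithmic factors. Both lower bounds use variants of the multi-scale walk. Neither characterization covers a budget of freely chosen observations.

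**Algorithms.** Lemma 1 in Appendix B is the perturbed-leader argument of Kalai and Vempala (2005). Exploring each action at a random time in a batch is a standard reduction from bandits to experts (Awerbuch, 2003; Blum and Mansour, 2007). Shi et al. (2022) and Cheng et al. (2023) also estimate a batch from a random round. Here one sampling scheme serves both sides of the phase transition.

## 6. Conclusion

Up to logarithmic factors, a switch and an observation are interchangeable in this game. A learner can afford about $K^{1/3}T^{2/3}$ switches, so its effective budget is $B_{\mathrm{ex}}+K^{1/3}T^{2/3}$. The phase transition occurs where the two terms meet. Our bounds do not determine the exact logarithmic factors for general budgets.

## References

- J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.
- R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.
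- P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- B. Awerbuch. Reducing bandit problems to expert problems. Note, 2003.
- A. Blum and Y. Mansour. Learning, regret minimization, and equilibria. In *Algorithmic Game Theory*, 2007.
- N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco and T. Koren. The price of partial information with switching costs: a complete characterization for feedback graphs. arXiv:2606.03851, 2026.
- N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.
- D. Cheng, X. Zhou and B. Ji. Understanding the role of feedback in online learning with switching costs. *ICML*, 2023. arXiv:2306.09588.
- O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.
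- C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.
- S. Geulen, B. Vöcking and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- Y. Seldin, P. Bartlett, K. Crammer and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.
- M. Shi, X. Lin and L. Jiao. Power-of-2-arms for bandit learning with switching costs. *MobiHoc*, 2022.

## Appendix A. Proof of Proposition 1

Since $T\sqrt{K/n}\le M/d^{2/3}$, there is nothing to prove unless $R_T^\pi\le M/d^{2/3}$. Assume this, and set

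$$
\epsilon=\tfrac14\sqrt{K/n}\ \le\ \tfrac14 .
$$

**The instances.** Let $\rho(t)$ be $t$ with its lowest binary $1$ replaced by $0$. Take Gaussians $\xi_t\sim\mathcal N(0,1/d)$ and $\gamma_{t,i}\sim\mathcal N(0,1)$, independent of one another and of the learner's random seed. Define

$$
W_0=0,\qquad W_t=W_{\rho(t)}+\xi_t .
$$

Each $t\le T$ has at most $d$ binary ones, so $W_t$ is a centered Gaussian of variance at most $1$.

Let $\mu_0\equiv0$, and let $\mu_k(i)=\epsilon\,\mathbb I\{i=k\}$ for $k\in[K]$. Instance $k\in\{0,\dots,K\}$ has losses

$$
\ell_t[i]=\mathbb I\{W_t+\gamma_{t,i}-\mu_k(i)>0\}.
$$

Write $\mathbb E_k$ for expectation in instance $k$. The losses are drawn obliviously, so for every instance $k$ and every action $j$,

$$
R_T^\pi\ \ge\ \mathbb E_kS+\sum_{t=1}^T\mathbb E_k\big[\ell_t[X_t]-\ell_t[j]\big]. \tag{1}
$$

The variables $\gamma_{t,1},\dots,\gamma_{t,K}$ are independent of $(X_t,W_t)$. With $\Phi$ the standard normal distribution function, this gives

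$$
\mathbb E_k\big[\ell_t[i]\,\big|\,X_t,W_t\big]=\Phi\big(W_t-\mu_k(i)\big). \tag{2}
$$

**Step 1: Bounding the switches.** For $k=0$, the right side of (2) does not depend on $i$, so the sum in (1) vanishes. Hence $\mathbb E_0S\le R_T^\pi\le M/d^{2/3}$. Since also $1\le M/d^{2/3}$,

$$
d^2(\mathbb E_0S+1)+B_{\mathrm{ex}}\ \le\ n. \tag{3}
$$

**Step 2: Bounding the information.** Define a *transcript* that starts with the learner's random seed. In round $t$ it records

$$
Y_t=W_t-\mu_k(X_t),\qquad\text{and then}\qquad Z_{t,i}=W_t+\gamma_{t,i}-\mu_k(i)
$$

for each observed action $i$, including $X_t$, in the order of observation. Pad each round with blanks to a fixed length. The observed losses are $\mathbb I\{Z_{t,i}>0\}$. Thus every decision of the learner is a function of the preceding transcript, and this function does not depend on $k$. Let $P_k$ be the law of the transcript in instance $k$.

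With the conventions $X_0=0$ and $Y_0=0$, we have

$$
\begin{aligned}
Y_t&=Y_{\rho(t)}+\mu_k(X_{\rho(t)})-\mu_k(X_t)+\xi_t,\\
Z_{t,i}&=Y_t+\mu_k(X_t)-\mu_k(i)+\gamma_{t,i}.
\end{aligned}
$$

So, given the preceding transcript, each entry is a known number, plus $\mu_k(a)-\mu_k(a')$ for a known pair $a,a'$, plus a fresh centered Gaussian of some variance $v$. Two Gaussians of variance $v$ whose means differ by $x$ have relative entropy $x^2/(2v)$. The entry's conditional relative entropy between $P_0$ and $P_k$, summed over $k$, is therefore

$$
\sum_{k=1}^K\frac{(\mu_k(a)-\mu_k(a'))^2}{2v}\ \le\ \frac{\epsilon^2}{v}\,\mathbb I\{a\ne a'\}.
$$

It remains to count the entries with $a\ne a'$.

- The entries $Z_{t,i}$ have $v=1$, and at most $B_{\mathrm{ex}}$ of them have $i\ne X_t$.
- The entries $Y_t$ have $v=1/d$. If $X_t\ne X_{\rho(t)}$, the interval $(\rho(t),t]$ contains one of the $S+1$ rounds $s\in[T]$ with $X_s\ne X_{s-1}$. These intervals have lengths $2^r$ with $0\le r<d$. Those of length $2^r$ end at distinct multiples of $2^r$, so they are disjoint. Hence at most $d(S+1)$ rounds have $X_t\ne X_{\rho(t)}$.

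The chain rule and (3) now give

$$
\frac1K\sum_{k=1}^K\mathrm{KL}(P_0\|P_k)
\ \le\ \frac{\epsilon^2}{K}\big(d^2(\mathbb E_0S+1)+B_{\mathrm{ex}}\big)
\ \le\ \frac1{16}. \tag{4}
$$

**Step 3: Bounding the regret.** Let $g(w)=\Phi(w)-\Phi(w-\epsilon)$, so that $0\le g\le\epsilon/\sqrt{2\pi}$. The variable $W_t+\gamma_{t,1}$ is a centered Gaussian with variance in $[1,2]$, and $\epsilon\le\frac14$. Therefore

$$
\mathbb E\,g(W_t)=\mathbb P(0<W_t+\gamma_{t,1}\le\epsilon)\ \ge\ \frac{\epsilon\,e^{-1/32}}{\sqrt{4\pi}}\ \ge\ \frac\epsilon4. \tag{5}
$$

For $k\in[K]$, consider the following function of the transcript:

$$
f_k=\sum_{t=1}^T\mathbb I\{X_t\ne k\}\,g(Y_t)\ \in\ \Big[0,\ \frac{\epsilon T}{\sqrt{2\pi}}\Big].
$$

In instance $k$, we have $Y_t=W_t$ whenever $X_t\ne k$. So (1) with $j=k$, together with (2), gives $R_T^\pi\ge\mathbb E_kf_k$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, then yields

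$$
R_T^\pi\ \ge\ \mathbb E_0f_k-\frac{\epsilon T}{\sqrt{2\pi}}\sqrt{\tfrac12\mathrm{KL}(P_0\|P_k)}. \tag{6}
$$

In instance $0$, we always have $Y_t=W_t$. Hence, by (5),

$$
\frac1K\sum_{k=1}^K\mathbb E_0f_k=\Big(1-\frac1K\Big)\sum_{t=1}^T\mathbb E\,g(W_t)\ \ge\ \frac{\epsilon T}8 .
$$

Average (6) over $k$, and use (4) and the concavity of the square root:

$$
R_T^\pi\ \ge\ \frac{\epsilon T}8-\frac{\epsilon T}{8\sqrt\pi}\ \ge\ \frac{\epsilon T}{20}\ =\ \frac T{80}\sqrt{\frac Kn}. \qquad\blacksquare
$$

## Appendix B. Proof of Proposition 2

One stability estimate controls both the switches and the loss.

**Lemma 1** (Kalai and Vempala, 2005). *Fix $z_1,\dots,z_N\in[0,1]^K$ and define $A_1,\dots,A_{N+1}$ by the formula in line 3 of Algorithm 1. Then for all $b\in[N]$ and $k\in[K]$,*

$$
\mathbb P(A_{b+1}\ne A_b)\le\eta,
\qquad
\mathbb E\sum_{b=1}^N\big(z_b[A_b]-z_b[k]\big)\le\eta N+\frac h\eta .
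$$

*Proof.* Ties have probability zero. Fix $i$ and condition on all $V_j$ with $j\ne i$. Then $A_b=i$ exactly when $V_i$ exceeds some threshold $x$, and $V_i>x+1$ forces $A_b=A_{b+1}=i$. For every real $x$, we have $\mathbb P(V_i>x+1)\ge e^{-\eta}\,\mathbb P(V_i>x)$. Hence

$$
\mathbb P(A_b=A_{b+1}=i)\ge e^{-\eta}\,\mathbb P(A_b=i).
$$

Summing over $i$ and using $e^{-\eta}\ge1-\eta$ proves the first claim.

Let $F_b=\min_i\big(\sum_{c<b}z_c[i]-V_i\big)$. Evaluating at $i=A_{b+1}$ shows that $F_b\le F_{b+1}-z_b[A_{b+1}]$. Telescoping gives

$$
\sum_{b=1}^Nz_b[A_{b+1}]\ \le\ F_{N+1}-F_1\ \le\ \sum_{b=1}^Nz_b[k]+\max_iV_i .
$$

The second claim follows, because $z_b[A_b]\le z_b[A_{b+1}]+\mathbb I\{A_{b+1}\ne A_b\}$ and $\mathbb E\max_iV_i=\eta^{-1}\sum_{j=1}^K1/j\le h/\eta$. ∎

*Proof of Proposition 2.* The algorithm makes at most $NK\le n$ observations. Fix the losses. Each $u_{b,i}$ is uniform on batch $b$, and $A_b$ is independent of $U_b$. So for every action $k$,

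$$
\mathbb E\sum_{t\in\text{batch }b}\big(\ell_t[A_b]-\ell_t[k]\big)=\tau\,\mathbb E\big[z_b[A_b]-z_b[k]\big].
$$

The samples are determined by $U_1,\dots,U_N$, which are independent of the $V_i$. Applying Lemma 1 conditionally on $U_1,\dots,U_N$ bounds the regret, including switching costs, by

$$
\tau\Big(\eta N+\frac h\eta\Big)+\eta N\ \le\ \tau\Big(2\eta N+\frac h\eta\Big)\ =\ \tau\sqrt{8hN}.
$$

Finally, $1\le N\le T$ implies $\tau\le2T/N$ and $N\ge n/(2K)$. Thus $\tau\sqrt{8hN}\le8T\sqrt{Kh/n}$. ∎

## Appendix C. Proof of the Lower Bound in Theorem 2

Use the instances of Appendix A with $W_t\equiv0$ and $\epsilon=\frac14\sqrt{K/B}\le\frac14$. Let the transcript contain only the seed and the at most $B$ observed values $Z_{t,i}=\gamma_{t,i}-\mu_k(i)$. Each value contributes $\epsilon^2/2$ to $\sum_k\mathrm{KL}(P_0\|P_k)$, so

$$
\frac1K\sum_{k=1}^K\mathrm{KL}(P_0\|P_k)\le\frac{\epsilon^2B}{2K}\le\frac1{16}.
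$$

This replaces (4). Step 3, with $g(0)$ in place of $g(Y_t)$, then gives $R_T^\pi\ge\epsilon T/20=\frac1{80}T\sqrt{K/B}$. ∎
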